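\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\intr}{int}

\title{A Short Proof of the Constant-Factor Approximation\\ for Unit Discs with Revolving Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ labeled unit-disc robots in a polygonal environment with $m$ vertices, where every start and final position comes with a \emph{revolving area}: a disc of radius $2$ that contains the robot placed there and avoids the obstacles and the robots placed at all other such positions. Agarwal, Geft, Halperin, and Taylor showed how to compute, for every feasible instance, a weakly-monotone motion plan whose total length is within a constant factor of the optimum. We give a shorter proof, with the explicit factor $38$. Their other guarantees are retained: the robots may move in any order, the algorithm works online, and it takes $O(n(m+n)\log m)$ time given, as in their work, an $O(m\log m)$-time shortest-path routine for one disc.

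The simplification comes from the rule by which a parked robot gives way. It stands at a convex combination of its home position and the point of its area farthest from the moving robot. Feasibility is then checked at the endpoints of two segments, and the length bound follows from a single derivative.
\end{abstract}

\section{Introduction}

When robots share a floor, those that are parked may block those that have to move. If every parking place has a little spare room, a parked robot can step aside and return. This paper is about how much travel such maneuvers add. We work in the centralized, labeled, continuous version of multi-robot motion planning (MRMP), and measure a plan by the total distance traveled.

\paragraph{Related Work.}
Revolving areas were introduced by Solomon and Halperin~\cite{SH}. Their algorithm moves the robots one at a time along slightly modified shortest paths. When the moving robot reaches an occupied revolving area, it waits while the occupant goes to the \emph{antipodal} position, on the far side of the area. Even a grazing visit triggers this full maneuver, and their analysis does not give a constant approximation factor.

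Agarwal, Geft, Halperin, and Taylor~\cite{AGHT} obtained a constant factor by placing the occupant at the admissible point nearest to its home. This nearest-point map has two regimes, called sector and intersection type. Their analysis cuts the paths into pieces by regime and proves a Lipschitz estimate for each. Close to the center of the area these estimates do not apply, and both regimes are treated again using monotonicity properties of shortest paths. The same paper contains a hardness result and an algorithm for ordering the robots, which we do not revisit.

More recently, Farhana, Filtser, and Goldshtein~\cite{FFG} used weakly-monotone plans for unlabeled discs, and obtained an $O(n)$-approximation for labeled discs under a different separation assumption. For the present setting we know of no proof of a constant factor other than the one in~\cite{AGHT}.

\paragraph{Problem Statement.}
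We follow the notation of~\cite{AGHT}. The workspace $\W$ is a closed polygon with holes that has $m$ vertices. Write $D_p$ for the closed unit disc centered at $p$, and $\F=\{p: D_p\subseteq\W\}$ for the free space. For $1\le i\le n$, robot $R_i$ has to go from $s_i$ to $f_i$; positions of different robots are distinct. A \emph{path ensemble}, or motion plan, $\Pi=\{\pi_1,\dots,\pi_n\}$ consists of continuous paths $\pi_i$ from $s_i$ to $f_i$ over a common time interval. It is \emph{feasible} if the paths lie in $\F$ and $\norm{\pi_i(t)-\pi_j(t)}\ge2$ for all $t$ and all $i\neq j$. With $\ell$ denoting length, put $\cost(\Pi)=\sum_i\ell(\pi_i)$.

An instance $\I$ of \emph{MRMP with revolving areas} (MRMP-RA) also specifies, for each start or final position $z$, a disc $A_z$ of radius $2$ such that $D_z\subseteq A_z\subseteq\W$ and $D_y\cap\intr A_z=\emptyset$ for every other start or final position $y$. The center $c_z$ of $A_z$ may differ from $z$, and revolving areas may overlap. A plan is \emph{weakly monotone} if the robots have pairwise disjoint open time intervals such that each $R_i$ stays within $A_{s_i}$ before its interval and within $A_{f_i}$ after it. We write $\cost^*(\I)$ for the infimum of the cost over all feasible plans, weakly monotone or not.

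\paragraph{Our Results.}
We reprove the approximation theorem of~\cite{AGHT}. For every feasible instance of MRMP-RA and every ordering of the robots, we compute a weakly-monotone plan of cost at most $38\cost^*(\I)$, using $n$ single-disc shortest-path computations and $O(n(m+n)\log m)$ further time (Theorem~\ref{thm:main}).

The new ingredient is the retraction map~\eqref{eq:rho}, which spreads the maneuver of Solomon and Halperin linearly over the approach of the moving robot. Under this map a parked robot is never more than $\sqrt2$ times as fast as the moving one (Lemma~\ref{lem:speed}). This one estimate replaces the two regimes, the decomposition of paths, and the separate argument near the center.

The outer structure of the argument is inherited. The first two stages of the algorithm and the antipodal position are from~\cite{SH}, and our Lemma~\ref{lem:parked} extends Lemma~3 and Proposition~1 of that paper (arXiv numbering). Charging the retractions to the moving robot through a Lipschitz bound and a packing argument is the strategy of~\cite{AGHT}. No lemma of either paper is assumed below. Outside results enter only in Section~\ref{sec:time}, for single-disc shortest paths and the plane sweep.

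\section{Algorithm}\label{sec:alg}

The \emph{core} $C_z$ and the \emph{buffer} $B_z$ of a position $z$ are the closed discs about $c_z$ of radii $1$ and $3$. A robot centered in $C_z$ lies within $A_z$, so $C_z\subseteq\F$. For distinct positions $y,z$ we have
\begin{equation}\label{eq:sep}
\norm{z-c_z}\le1,\qquad \norm{y-c_z}\ge3,\qquad \norm{c_y-c_z}\ge2.
\end{equation}
The first two inequalities come from the definition of a revolving area, and they imply the third. Thus the cores have disjoint interiors. Comparing areas gives the \emph{packing bound}: a disc of radius $r$ contains at most $(r+1)^2$ of the centers $c_z$. In particular, no point lies in more than $16$ buffers.

\paragraph{Overview of the Algorithm.}
Number the robots in any order. Robot $R_i$ is \emph{active} during $[i-1,i]$. In this interval every other robot $R_j$ is \emph{parked}, and its \emph{home} is $z_j=f_j$ if $j<i$ and $z_j=s_j$ if $j>i$. With $i$ fixed, we write $c_j,C_j,B_j$ for the center, core, and buffer of $z_j$.
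\begin{description}
\item[I.] Compute a shortest path $\gamma_i$ from $s_i$ to $f_i$ in $\F$, for each $i$. If one of these paths does not exist, report that the instance is infeasible.
\item[II.] Turn $\gamma_i$ into a path $\bar\gamma_i:[i-1,i]\to\F$ that avoids $\intr C_j$ for all $j\ne i$.
\item[III.] For $t\in[i-1,i]$, set $\pi_i(t)=\bar\gamma_i(t)$ and $\pi_j(t)=\rho_j(\bar\gamma_i(t))$ for $j\ne i$, where $\rho_j$ is the retraction map defined below.
\end{description}

\subsection{Modifying the path $\gamma_i$}

A core is a convex subset of $\F$. Hence, if the shortest path $\gamma_i$ enters $\intr C_j$, it meets $C_j$ in a single chord. Replace each such chord by a shorter arc of $\partial C_j$ with the same endpoints. Since the cores have disjoint interiors, the chords do not overlap, and the new arcs enter the interior of no core. Each arc lies in $\F$ and is at most $\pi/2$ times as long as its chord. The resulting path $\bar\gamma_i$ therefore satisfies
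\begin{equation}\label{eq:detour}
\ell(\bar\gamma_i)\le\tfrac{\pi}{2}\,\ell(\gamma_i).
\end{equation}

\subsection{Retracting a parked robot}

Let the active robot be at $p\notin\intr C_j$, and put
\[
r_j=\norm{c_j-p}\ge1,\qquad u_j=\frac{c_j-p}{r_j},\qquad a_j=c_j+u_j.
\]
The antipodal point $a_j$ is the point of $C_j$ farthest from $p$. Define
\begin{equation}\label{eq:rho}
\rho_j(p)=\lambda_jz_j+(1-\lambda_j)\,a_j,
\qquad\text{where }\ \lambda_j=\min\Bigl\{1,\frac{r_j-1}{2}\Bigr\}.
\end{equation}
This map is continuous, takes its values in $C_j$, and equals $z_j$ when $r_j\ge3$. By~\eqref{eq:sep}, $\rho_j(s_i)=\rho_j(f_i)=z_j$, so all parked robots are at home at times $i-1$ and $i$. Consequently the paths $\pi_1,\dots,\pi_n$ are continuous, lie in $\F$, and form a weakly-monotone ensemble $\Pi$.

\section{Correctness and Analysis}

We treat feasibility, cost, and running time in turn. Fix an active robot $R_i$ and a point $p$ of $\bar\gamma_i$. The indices $j,k$ refer to parked robots.

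\subsection{Feasibility}

\begin{lemma}\label{lem:active}
For every $j$, $\norm{\rho_j(p)-p}\ge2$.
\end{lemma}
\begin{proof}
We have $\norm{\rho_j(p)-p}\ge\norm{a_j-p}-\lambda_j\norm{z_j-a_j}\ge(r_j+1)-2\lambda_j\ge2$.
\end{proof}

\begin{lemma}\label{lem:parked}
For $j\ne k$, $\norm{\rho_j(p)-\rho_k(p)}\ge2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sep}, each home is at distance at least $2$ from every other core. This settles the claim if either robot is at home, so assume $r_j,r_k\le3$.

Choose coordinates with $c_j=(-h,0)$ and $c_k=(h,0)$, where $h\ge1$. Let $v=c_k-c_j$, and let $x(\cdot)$ denote the first coordinate. Since $\rho_j(p)$ and $\rho_k(p)$ lie on the segments $z_ja_j$ and $z_ka_k$, it is enough to show that
\[
x(q')-x(q)\ge2\qquad\text{for all } q\in\{z_j,a_j\},\ q'\in\{z_k,a_k\}.
\]

\emph{Two homes.} The mirror image of $z_k$ in the line $x=0$ lies in $C_j$, so it is at distance at least $2$ from $z_k$. Hence $x(z_k)\ge1$, and symmetrically $x(z_j)\le-1$.

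\emph{Two antipodal points.} As $v=r_ku_k-r_ju_j$, we have
\[
v\cdot(u_k-u_j)=(r_j+r_k)(1-u_j\cdot u_k)\ge0.
\]
Thus $x(u_k)\ge x(u_j)$, and $x(a_k)-x(a_j)\ge2h\ge2$.

\emph{One of each.} By symmetry, take $q=a_j$ and $q'=z_k$. If $x(u_j)\le0$, then $x(a_j)\le-1$, while $x(z_k)\ge1$. Otherwise $v\cdot u_j>0$. Writing $w=z_k-c_k$ and using $r_j\ge1$, we get
\[
\norm{v+u_j}\le\norm{v+r_ju_j}=r_k\le3\le\norm{z_k-c_j}=\norm{v+w}.
\]
Square the two ends. Since $\norm{w}\le1=\norm{u_j}$, it follows that $v\cdot u_j\le v\cdot w$. Therefore $x(z_k)-x(a_j)=2h+x(w)-x(u_j)\ge2$.
\end{proof}

\begin{corollary}\label{cor:feasible}
The ensemble $\Pi$ is feasible and weakly monotone.
\end{corollary}

\subsection{Cost of the path ensemble}

\begin{lemma}\label{lem:speed}
During $[i-1,i]$, robot $R_j$ travels a distance of at most $\sqrt2\,\ell(\bar\gamma_i\cap B_j)$.
\end{lemma}
\begin{proof}
Robot $R_j$ is at rest while $p=\bar\gamma_i(t)$ is outside $B_j$. Inside $B_j$, drop the index $j$ and differentiate with respect to $t$. From $c-p=ru$ and $u\perp u'$ we get $\norm{p'}^2=(r')^2+r^2\norm{u'}^2$. As $\norm{z-a}\le2$ and $0\le1-\lambda\le r$, equation~\eqref{eq:rho} gives
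\[
\norm{\rho(p)'}=\Bigl\lVert\frac{r'}{2}(z-a)+(1-\lambda)u'\Bigr\rVert
\le|r'|+r\norm{u'}\le\sqrt2\,\norm{p'}.
\]
Integrating proves the claim.
\end{proof}

\begin{corollary}\label{cor:cost}
$\cost(\Pi)\le38\sum_i\ell(\gamma_i)\le38\cost^*(\I)$.
\end{corollary}
\begin{proof}
No point lies in more than $16$ buffers. By Lemma~\ref{lem:speed} and~\eqref{eq:detour}, the distance traveled by all the robots during $[i-1,i]$ is at most
\begin{equation}\label{eq:phase}
(1+16\sqrt2)\,\ell(\bar\gamma_i)\le\tfrac{\pi}{2}(1+16\sqrt2)\,\ell(\gamma_i)\le38\,\ell(\gamma_i).
\end{equation}
Sum over $i$, and note that $R_i$ travels at least $\ell(\gamma_i)$ in any feasible plan.
\end{proof}

\subsection{Running time}\label{sec:time}

The approximation guarantee is now proved. What remains is to find where each path crosses the cores and buffers, a task that does not depend on the choice of retraction.

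For Stage~I we use the following known facts. The free space has complexity $O(m)$ and is obtained in $O(m\log m)$ time from the Voronoi diagram of $\W$~\cite{Yap}. A shortest path in $\F$ is simple and has $O(m)$ edges, each a segment or a unit-radius arc centered at a vertex of $\W$. Like~\cite{AGHT}, we charge $O(m\log m)$ time for computing one such path. The algorithm of Hershberger, Suri, and Y{\i}ld{\i}z~\cite{HSY} achieves this bound on a real RAM in which their primitive for intersecting two bisectors of boundary arcs takes $O(\log m)$ time.\footnote{For this step~\cite{AGHT} cites Chen and Wang~\cite{CW}, whose bound has an additional input-sensitive term. Any exact shortest-path routine can be used; the choice affects only the time spent in Stage~I.}

A bound of the following kind already appears in~\cite{SH}. We include a proof for completeness.

\begin{lemma}\label{lem:cross}
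The path $\gamma_i$ has $O(m+n)$ intersections with the circles $\partial C_j$ and $\partial B_j$, $j\ne i$.
\end{lemma}
\begin{proof}
An edge meets each of these circles at most twice, so it suffices to count the pairs of an edge and a buffer that meet. Call a point of a straight edge \emph{deep} if it is at distance at least $2$ from both ends of the edge. The other points of $\gamma_i$ form $O(m)$ pieces of diameter at most $4$, and each piece meets $O(1)$ buffers by the packing bound. We show that deep points of different edges are more than $1$ apart. Each buffer then contains deep points of only $O(1)$ edges, and the lemma follows.

Suppose that $q,q'$ are deep points of edges $e\ne e'$ with $\norm{q-q'}\le1$. Choose coordinates so that $e$ lies on the first axis and $q'=(0,b)$ with $0\le b\le1$. Then $e\supseteq[-1,1]\times\{0\}$. For $0\le t\le b$, a point $(\xi,\eta)\in D_{(0,t)}$ lies in $D_{(\xi,0)}\subseteq\W$ if $\eta\le1$, and in $D_{q'}\subseteq\W$ otherwise. So the two-segment path from $q$ through the origin to $q'$ lies in $\F$. Its length is at most $2$, whereas the part of the shortest path $\gamma_i$ between $q$ and $q'$ has length at least $4$, a contradiction.
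\end{proof}

In $O(n^2)$ time we first sort all centers $c_z$ by each coordinate and list, for each core, the $O(1)$ buffers that meet it. Each $\gamma_i$ is then processed in $O((m+n)\log m)$ time, in three steps.
\begin{enumerate}
\item \emph{Find the intersections.} A plane sweep reports the $K$ intersections among $N$ segments and circular arcs in $O((N+K)\log N)$ time~\cite{BO}. Split the circles into at most $\lceil 2n/m\rceil$ batches of size at most $m$, and sweep each batch together with $\gamma_i$. Each circle meets $O(1)$ others, so by Lemma~\ref{lem:cross} the sweeps take $O((m+n)\log m)$ time in total.

\item \emph{Order them along $\gamma_i$.} An arc carries $O(1)$ intersections. On a straight edge of slope in $[-1,1]$, list the intersections by the $x$-coordinates of the centers of their circles; one pass through the sorted centers does this for all such edges. Two points listed in the wrong order differ by at most $6$ in $x$, so they are within distance $6\sqrt2$. By the packing bound each point is in $O(1)$ inversions, and insertion sort finishes in linear time. For steeper edges, exchange the axes.

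\item \emph{Write down the motion.} Replace the chords by arcs, and intersect each new arc with its $O(1)$ listed buffers. The buffer boundaries cut the edges of $\bar\gamma_i$ into $O(m+n)$ pieces. Walk along the pieces, maintaining the at most $16$ buffers that contain the current one. Output each piece for $R_i$, and its image under~\eqref{eq:rho} for the robots of these buffers. Every such image has a description of constant size, and all other robots are at rest.
\end{enumerate}
Together with Corollaries~\ref{cor:feasible} and~\ref{cor:cost}, this proves the following.

\begin{theorem}\label{thm:main}
Let $\I$ be an instance of MRMP-RA with $n$ robots and $m$ workspace vertices, and fix any ordering of the robots. Using $n$ single-disc shortest-path computations and $O(n(m+n)\log m)$ additional time, one can either determine that $\I$ is infeasible, or compute a feasible weakly-monotone path ensemble $\Pi$ that follows the ordering and satisfies
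\[
\cost(\Pi)\le38\cost^*(\I).
\]
With the $O(m\log m)$-time shortest-path routine described above, the total running time is $O(n(m+n)\log m)$.
\end{theorem}

The online guarantee of~\cite{AGHT} follows as well. Suppose that requests arrive one at a time, each naming a robot and its next target, and that the target and the currently occupied positions have revolving areas as defined above. Serving a request uses only these positions. By~\eqref{eq:phase} it costs at most $38$ times the distance in $\F$ from the robot to its target. An offline plan that takes each robot through its targets in the given order pays at least the sum of these distances, so the algorithm is $38$-competitive.

\section{Conclusion}

A parked robot does not need to move as little as possible. Interpolating between its home and the antipodal position already gives a constant factor for discs with revolving areas, and leaves little to check. We have not tried to optimize the constant: the analysis allows $16$ parked robots to move at full speed along the whole of every path. It would be interesting to determine the worst-case ratio between the cost of an optimal weakly-monotone plan and $\sum_i\ell(\gamma_i)$.

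\end{document}
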